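# $k_n$-Nearest Neighbor Entropy Estimators: An Exponential Oracle Inequality and Optimal Exponents for Small Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the $k_n$-nearest neighbor estimator of entropy when $k_n\to\infty$ and $k_n/n\to0$. For an arbitrary density $f$ on $\mathbb R^p$, we prove an asymptotic exponential inequality comparing the estimator with the sample mean of $-\log f(X_i)$. It yields $L_r$ and almost sure consistency under logarithmic moment conditions. Given finite entropy, the error probabilities decay exponentially if and only if $\int f^{1+b}<\infty$ and $\mathbf E\|X\|^b<\infty$ for some $b>0$. For non-uniform densities in this class and all sufficiently small error levels, we find the exact exponents of both tails. No estimator that is consistent on the class has better exponents, and a fixed number of neighbors gives strictly worse ones. No smoothness is assumed.

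**Key words:** entropy estimator, $k_n$-nearest neighbor, oracle inequality, error exponent, Bahadur efficiency.

**Mathematics Subject Classification:** primary 62G05, 62G20; secondary 60F10, 94A17.

## 1. INTRODUCTION AND PRELIMINARIES

Entropy estimates are used to compare molecular conformations, to test goodness of fit, and to measure dependence. In each case one wants to know how likely the estimate is to miss its target by more than a given tolerance. A consistency theorem says only that this probability tends to zero. We ask how fast it does so for nearest neighbor estimators, and whether another estimator could do better.

Let $X,X_1,X_2,\dots$ be independent random vectors in $\mathbb R^p$ with density $f$ and law $\mu$. The entropy

$$H(f)=-\int f(x)\log f(x)\,dx \tag{1}$$

is called finite if the integral converges absolutely. Let $B(x,r)$ be the closed Euclidean ball and $V(r)=c_pr^p$ its volume. Let $R_i$ be the distance from $X_i$ to its $k$th nearest neighbor among the other points of $X_1,\dots,X_n$, and put $B_i=B(X_i,R_i)$. With $\psi$ the digamma function, define the estimator and its oracle counterpart by

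$$\hat G_n=\frac1n\sum_{i=1}^n\log\frac{nV(R_i)}{e^{\psi(k)}},\qquad G_n^*=-\frac1n\sum_{i=1}^n\log f(X_i). \tag{2}$$

The estimator goes back to Kozachenko and Leonenko [1] for $k=1$, and to Singh *et al.* [2] and Goria *et al.* [3] for fixed $k$. Mnatsakanov *et al.* [4] let $k=k_n\to\infty$ with $k_n/\sqrt n\to0$. Their Theorem 2.2 gives $L_2$-consistency when $\log f(X)$ and $\log\|X_1-X_2\|$ have moments of some order greater than 2. Their Theorem 2.1 gives asymptotic unbiasedness under moments of order greater than 1.

For $k=1$, Bulinski and Dimitrov [5] later proved $L_2$-consistency under conditions on maximal functions. Also for $k=1$ and finite entropy, Devroye and Györfi [6] showed that $L_1$-consistency is equivalent to $\mathbf E\log(1+\|X\|)<\infty$, and obtained almost sure consistency for bounded support. For smooth densities, Delattre and Fournier [7] proved a central limit theorem, and Berrett *et al.* [8] showed that weighted estimators with growing $k$ are efficient on the scale $n^{-1/2}$. Singh and Póczos [9] gave exponential bounds for individual neighbor distances.

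Large and moderate deviations have been studied for other nearest neighbor functionals with a fixed number of neighbors [10–12], and for divergence statistics on partitions [13, 14]. We know of no published determination of the error exponents of $\hat G_n$ for growing $k$.

Unless stated otherwise, we assume only that

$$k=k_n\to\infty,\qquad k_n/n\to0. \tag{3}$$

On $\{f>0\}$ define

$$W(x)=|\log f(x)|+\log(1+\|x\|). \tag{4}$$

Our main result, Theorem 2.1, holds for every density. It says that, apart from a penalty for observations with large $W(X_i)$, the variable $n|\hat G_n-G_n^*|$ has an exponential moment of size $e^{o(n)}$. The order of this moment depends only on $p$. Both theorems of [4] follow, under weaker moment conditions and for the whole range (3); see Corollary 2.1.

The inequality is precise enough to give exact exponents. Let $\mathcal E$ be the class of densities with $\int f^{1+b}<\infty$ and $\mathbf E\|X\|^b<\infty$ for some $b>0$. Write $\mathrm{KL}(g,f)=\int g\log(g/f)$, and put

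$$I_\pm(\varepsilon)=\inf\{\mathrm{KL}(g,f):\ H(g)\text{ is finite},\ \pm(H(g)-H(f))\ge\varepsilon\}. \tag{5}$$

We call $f$ *uniform* if it is almost everywhere constant on $\{f>0\}$. Theorem 2.2 shows that, for non-uniform $f\in\mathcal E$ and all sufficiently small $\varepsilon>0$,

$$\mathbf P\{\pm(\hat G_n-H(f))\ge\varepsilon\}=e^{-nI_\pm(\varepsilon)+o(n)}.$$

This is Bahadur's bound [15], which no estimator consistent on $\mathcal E$ can improve. Theorem 3.1 shows that a fixed $k$ misses the bound at each of these levels. Thus, for such $f$ and $\varepsilon$ and among sequences $k_n=o(n)$, the bound is attained exactly when $k_n\to\infty$. Theorem 2.3 shows that, among densities with finite entropy, exponential consistency holds precisely on $\mathcal E$.

**Remark 1.** We use Stone's cone argument [16], the method of types [17] (applied to growing partitions as in [13]), change of measure [15], and decoupling by a random split of the sample. The function $\Lambda$ in (13) is familiar from Arikan's guessing exponent [18]. The main new ingredient is the deterministic inequality (9). It bounds the truncated error of the estimator by a *squared* Hellinger distance, with a constant independent of $f$.

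**Remark 2.** The results are asymptotic, and we do not quantify the $o(n)$ terms. They do not replace the results of [7, 8] on the scale $n^{-1/2}$. The restrictions to small $\varepsilon$ and non-uniform $f$ cannot be removed in general; see Example 2.

## 2. ORACLE INEQUALITY AND ERROR EXPONENTS

We begin with three standard facts.

**Lemma 2.1.** (i) *There is a constant $\gamma_p$ such that, almost surely, every $y\in\mathbb R^p$ belongs to at most $\gamma_p(k+1)$ of the balls $B_1,\dots,B_n$.*

(ii) *Let $\mu_n$ be the empirical measure and $\mathcal P$ a partition with $m$ atoms. Then*

$$\mathbf E\exp\Big\{n\sum_{P\in\mathcal P}\big(\sqrt{\mu_n(P)}-\sqrt{\mu(P)}\big)^2\Big\}\le\binom{n+m-1}{n}.$$

*The right side is $e^{o(n)}$ if $m=o(n)$.*

(iii) *Let $\tilde{\mathbf P}_n\ll\mathbf P_n$ be probability measures, and let $\tilde{\mathbf P}_n(F_n)\to1$. If $n^{-1}\log(d\tilde{\mathbf P}_n/d\mathbf P_n)\le c+o(1)$ in $\tilde{\mathbf P}_n$-probability, then $\liminf n^{-1}\log\mathbf P_n(F_n)\ge-c$. For samples from $g$ and $f$, respectively, one may take $c=\mathrm{KL}(g,f)$.*

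*Proof.* (i) Cover $\mathbb R^p$ by $\gamma_p$ cones with apex $y$ and angular diameter at most $\pi/3$. Among the $X_i$ in one cone with $y\in B_i$, take the one farthest from $y$. Its ball contains all the others. Almost surely, each $B_i$ contains exactly $k+1$ sample points.

(ii) The sum is at most the Kullback–Leibler divergence of $\mu_n$ from $\mu$ on $\mathcal P$. Each of the $\binom{n+m-1}{n}$ count vectors has probability at most the exponential of $-n$ times its divergence [17, Section 2.1].

(iii) For $c'>c$, we have $\mathbf P_n(F_n)\ge e^{-nc'}\tilde{\mathbf P}_n(F_n\cap\{d\tilde{\mathbf P}_n/d\mathbf P_n\le e^{nc'}\})$. □

For $M\ge0$, put $S_M=\sum_{i=1}^n(W(X_i)-M)_+$.

**Theorem 2.1.** *There is a constant $a_p\in(0,1]$, depending only on $p$, such that for every density $f$, every sequence satisfying (3), and every $M\ge0$,*

$$\limsup_{n\to\infty}\frac1n\log\mathbf E\exp\big\{a_p\,n|\hat G_n-G_n^*|-S_M\big\}\le0. \tag{6}$$

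*Proof.* Here and in the Appendix, $C$ denotes constants depending only on $p$. The $o(\cdot)$ terms are nonrandom, but may depend on $f$, $M$, $(k_n)$, and the parameter $\delta$ below. Put

$$t=\frac{k+1}{n},\qquad T_i=\log\frac{f(X_i)V(R_i)}{t}.$$

Since $\log(k+1)-\psi(k)\to0$, we have $n(\hat G_n-G_n^*)=\sum_iT_i+o(n)$.

Call a family of nonnegative random variables $Y=Y_{n,\delta}$ *negligible* if, for some $\lambda>0$ depending only on $p$,

$$\limsup_{\delta\downarrow0}\limsup_{n\to\infty}n^{-1}\log\mathbf Ee^{\lambda Y}\le0.$$

The sum of two negligible families is negligible, by the Cauchy–Schwarz inequality, and so is $CY$. It suffices to show that $|\sum_iT_i|\le CS_M+Y$ with $Y$ negligible. Then (6) holds with $a_p=\min(1,\lambda,1/C)$, because its left side does not depend on $\delta$.

*Step 1: approximation of $f$.* For $0<\delta<1/2$, choose a density $q=\sum_Qq_Q\mathbf 1_Q$ with $\int|f-q|\le\delta^2$. Here $Q$ runs over finitely many disjoint dyadic cubes of equal size, with union $\Omega$, and $q_Q>0$. Let $D$ be the set of $x$ such that $B(x,r_0)$ lies in one of these cubes and $|f(x)-q(x)|\le\delta f(x)$. By Markov's inequality, $r_0>0$ can be chosen so small that

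$$\mu(D^c)\le2\delta. \tag{7}$$

On $D$ we have $|\log(f/q)|\le2\delta$ and $f/2\le q\le2f$.

Let $N=\#\{i:X_i\notin D\}$. By (7), $\mathbf E\delta^{-N/2}\le e^{2n\sqrt\delta}$. Hence $N\log(1/\delta)$ is negligible, and so is $(1+M)N$.

*Step 2: a histogram.* Divide $\mathbb R^p$ into dyadic *cells* of side $\ell=\ell_n$ and diameter $d=\sqrt p\,\ell$, where

$$\ell^p/t\to0,\qquad n\ell^p\to\infty.$$

This is possible because $nt\to\infty$. For large $n$, the function $q$ is constant on each cell. Let $g_n$ be the histogram density of the sample on these cells, and put

$$\Delta=\int(\sqrt{g_n}-\sqrt q)^2.$$

Let $\mathcal P$ consist of the cells inside $\Omega$ and the single set $\Omega^c$. It has $o(n)$ atoms, and

$$\Delta=\sum_{P\in\mathcal P}\Big(\sqrt{\mu_n(P)}-\sqrt{\textstyle\int_Pq}\Big)^2\le2\sum_{P\in\mathcal P}\big(\sqrt{\mu_n(P)}-\sqrt{\mu(P)}\big)^2+2\delta^2.$$

By Lemma 2.1(ii), $n\Delta$ is negligible, with $\lambda=1/2$.

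*Step 3: decomposition.* Let $w(v)$ be $v-1$ truncated to $[-1/2,1/2]$, and put

$$v_i=q(X_i)V(R_i)/t,\qquad w_i=w(v_i),\qquad A=2^{p+3}.$$

For all $v>0$,

$$|\log v-w(v)|\le Cw(v)^2+\log^+(v/A)+\log^+(1/(Av)).$$

Since $|T_i-\log v_i|\le2\delta$ when $X_i\in D$, it follows that

$$\Big|\sum_iT_i\Big|\le\Big|\sum_iw_i\Big|+C\sum_iw_i^2+2\delta n+\frac N2+U+L, \tag{8}$$

where

$$U=\sum_{X_i\in D}\log^+\frac{v_i}{A}+\sum_{X_i\notin D}T_i^+,\qquad L=\sum_{X_i\in D}\log^+\frac1{Av_i}+\sum_{X_i\notin D}T_i^-.$$

In the Appendix we prove that, for large $n$,

$$\Big|\sum_iw_i\Big|+\sum_iw_i^2\le Cn\Delta+o(n), \tag{9}$$

$$U\le CS_M+Y_1, \tag{10}$$

$$L\le S_M+Y_2, \tag{11}$$

with $Y_1$ and $Y_2$ negligible. Substitution in (8) completes the proof. □

**Corollary 2.1.** *Assume (3).*

(i) *If $\mathbf EW(X)^r<\infty$ for some $r\ge1$, then $\hat G_n\to H(f)$ in $L_r$ and almost surely.*

(ii) *If $\mathbf Ee^{\beta W(X)}<\infty$ for some $\beta\in(0,1]$, then*

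$$\mathbf E\exp\{\tfrac12a_p\beta\,n|\hat G_n-G_n^*|\}=e^{o(n)}. \tag{12}$$

*Proof.* (i) Let $Z_n=(a_pn|\hat G_n-G_n^*|-S_M)_+$. By (6), $\mathbf P(Z_n>z)\le e^{o(n)-z}$ for all $z>0$. Thus $Z_n/n\to0$ in $L_r$ and almost surely. Now

$$a_p|\hat G_n-G_n^*|\le Z_n/n+S_M/n.$$

The last term has $L_r$-norm at most $\|(W(X)-M)_+\|_r$ and converges almost surely to $\mathbf E(W(X)-M)_+$. Let $M\to\infty$ through the integers, and apply the law of large numbers to $G_n^*$.

(ii) By the Cauchy–Schwarz and Jensen inequalities, the expectation is at most

$$\big(\mathbf Ee^{a_pn|\hat G_n-G_n^*|-S_M}\big)^{\beta/2}\big(\mathbf Ee^{\beta(W(X)-M)_+}\big)^{n/2}.$$

Apply (6) and let $M\to\infty$. □

If $\mathbf E|\log\|X_1-X_2\||^r<\infty$, then $\mathbf E\log^r(1+\|X\|)<\infty$ by Fubini's theorem. Hence part (i), with $r=1$ and $r=2$, contains Theorems 2.1 and 2.2 of [4].

We turn to the exponents. A density belongs to $\mathcal E$ if and only if $\mathbf Ee^{bW(X)}<\infty$ for some $b>0$. One direction is immediate. For the other, Hölder's inequality gives, for $0<c<1$,

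$$\int f^{1-c}\le\Big(\int f(x)(1+\|x\|)^b\,dx\Big)^{1-c}\Big(\int(1+\|x\|)^{-b(1-c)/c}\,dx\Big)^c.$$

This is finite for small $c$. So $|\log f(X)|$ and $\log(1+\|X\|)$ both have an exponential moment, and hence so does their sum.

For $f\in\mathcal E$, fix $b\in(0,1]$ with $\mathbf Ee^{bW(X)}<\infty$, and put $\theta_0=a_pb/4$. For $|\theta|\le\theta_0$, define

$$f_\theta=\frac{f^{1/(1+\theta)}}{\int f^{1/(1+\theta)}},\qquad\Lambda(\theta)=(1+\theta)\log\int f^{1/(1+\theta)}. \tag{13}$$

Thus $\Lambda(\theta)$ is $\theta$ times the Rényi entropy of order $1/(1+\theta)$. Put

$$\varepsilon_0=\min\{H(f_{\theta_0})-H(f),\ H(f)-H(f_{-\theta_0})\}.$$

**Theorem 2.2.** *Let $f\in\mathcal E$, and assume (3).*

(i) *For $|\theta|\le\theta_0$,*

$$\lim_{n\to\infty}\frac1n\log\mathbf Ee^{\theta n\hat G_n}=\Lambda(\theta). \tag{14}$$

(ii) *If $f$ is not uniform, then $\varepsilon_0>0$, and for $0<\varepsilon<\varepsilon_0$,*

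$$\lim_{n\to\infty}\frac1n\log\mathbf P\{\pm(\hat G_n-H(f))\ge\varepsilon\}=-I_\pm(\varepsilon). \tag{15}$$

*Moreover, $I_\pm(\varepsilon)=\mathrm{KL}(f_\theta,f)$, where $\theta$ solves $H(f_\theta)=H(f)\pm\varepsilon$.*

(iii) *Let $f$ and $\varepsilon$ be as in* (ii). *If $\hat H_n$ is any estimator that is consistent in probability at every density in $\mathcal E$, then*

$$\liminf_{n\to\infty}\frac1n\log\mathbf P\{\pm(\hat H_n-H(f))\ge\varepsilon\}\ge-I_\pm(\varepsilon).$$

*Proof.* (i) Since $|\theta|\le b/4\le1/4$, we have $f^{1/(1+\theta)}\le fe^{bW/3}$. The function $W_\theta$ associated with $f_\theta$ by (4) is at most $4W/3$ plus a constant. Therefore $\int f_\theta e^{bW_\theta/2}<\infty$. So $f_\theta\in\mathcal E$, and (12) applies to $f_\theta$ with $\beta=b/2$.

Let $\mathbf E_\theta$ denote expectation for a sample from $f_\theta$. The identity $f=e^{\Lambda(\theta)}f_\theta^{1+\theta}$ gives

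$$\mathbf Ee^{\theta n\hat G_n}=e^{n\Lambda(\theta)}\,\mathbf E_\theta\exp\Big\{\theta\Big(n\hat G_n+\sum_i\log f_\theta(X_i)\Big)\Big\}.$$

The expression in parentheses is $n$ times the difference between the estimator and the oracle for $f_\theta$. By (12), the last expectation is at most $e^{o(n)}$, and the same holds with the sign of the exponent reversed. Since $\mathbf E_\theta e^Z\,\mathbf E_\theta e^{-Z}\ge1$ for any $Z$, this proves (14).

(ii) and (iii). The exponential moment of $W$ permits differentiation under the integral sign, which gives

$$\Lambda'(\theta)=H(f_\theta),\qquad\Lambda''(\theta)=(1+\theta)^{-3}\operatorname{Var}_\theta\log f(X).$$

If $f$ is not uniform, then $\Lambda''>0$. Hence $\varepsilon_0>0$, and $H(f_\theta)=H(f)\pm\varepsilon$ has a unique solution in $(-\theta_0,\theta_0)$, with the corresponding sign.

For every $g$ with finite entropy and finite $\mathrm{KL}(g,f)$,

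$$\mathrm{KL}(g,f)=\theta H(g)-\Lambda(\theta)+(1+\theta)\mathrm{KL}(g,f_\theta). \tag{16}$$

Thus the infimum in (5) is attained at $f_\theta$ and equals $\theta H(f_\theta)-\Lambda(\theta)$. Markov's inequality and (14) now give the upper bound in (15).

Next take $s$ of the same sign as $\theta$, with $|\theta|<|s|<\theta_0$. Under $f_s$, the event in (iii) has probability tending to 1. By Lemma 2.1(iii), the lower limit in (iii) is at least $-\mathrm{KL}(f_s,f)$. Letting $s\to\theta$ proves (iii). By Corollary 2.1, this applies to $\hat G_n$, which completes the proof of (15). □

The formula for $\Lambda''$ also shows that, for non-uniform $f$, we have $I_\pm(\varepsilon)\sim\varepsilon^2/(2\operatorname{Var}\log f(X))$ as $\varepsilon\downarrow0$. The next theorem shows that the class $\mathcal E$ cannot be enlarged.

**Theorem 2.3.** *Let $H(f)$ be finite, and assume (3). The following are equivalent:*

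(a) $f\in\mathcal E$;

(b) $\limsup n^{-1}\log\mathbf P\{|\hat G_n-H(f)|>\varepsilon\}<0$ *for every* $\varepsilon>0$;

(c) *the inequality in* (b) *holds for some* $\varepsilon>0$.

*Proof.* Since $\Lambda(\theta)=\theta H(f)+o(\theta)$, formula (14) and Markov's inequality show that (a) implies (b). Clearly (b) implies (c). Suppose now that

$$\mathbf P\{|\hat G_n-H(f)|>\varepsilon\}\le e^{-cn}$$

for some $c>0$ and all large $n$.

Choose $r$ with $\mu(B(0,r))\ge e^{-c/2}$, and let $\tilde f$ be $f$ conditioned on this ball. Choose $\beta>0$ with $H(\tilde f)+p\beta>H(f)+\varepsilon$. Consider the event

$$X_1,\dots,X_{n-1}\in B(0,r),\qquad\|X_n\|>e^{\beta n}.$$

On this event, for large $n$, the point $X_n$ is not among the $k$ nearest neighbors of any other point, and $R_n\ge e^{\beta n}/2$. If the event has positive probability, Corollary 2.1 for $\tilde f$ shows that, conditionally on it, $\hat G_n\ge H(\tilde f)+p\beta-o_P(1)$. Hence, for large $n$,

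$$\tfrac12e^{-cn/2}\,\mathbf P\{\|X\|>e^{\beta n}\}\le e^{-cn}.$$

So $\|X\|$ has a finite moment of positive order. In particular, $\mathbf EW(X)<\infty$.

Suppose that $\int f^{1+b}=\infty$ for every $b>0$. Then $\pi_u=\mu\{f>e^u\}$ is positive, and $u^{-1}\log(1/\pi_u)\to0$ along some sequence $u\to\infty$. Put

$$\alpha=\frac{\varepsilon+2}{u},\qquad g=(1-\alpha)f+\frac{\alpha}{\pi_u}f\,\mathbf 1_{\{f>e^u\}}.$$

By convexity, $\mathrm{KL}(g,f)\le\alpha\log(1/\pi_u)$. Also,

$$H(g)\le-\int g\log f\le(1-\alpha)H(f)-\alpha u.$$

We can therefore fix $u$ with $\mathrm{KL}(g,f)<c$ and $H(g)<H(f)-\varepsilon$. The ratio $g/f$ is bounded above and below, so $\hat G_n$ is consistent under $g$ by Corollary 2.1. Lemma 2.1(iii) now contradicts the assumed bound. Thus $f\in\mathcal E$. □

**Remark 3.** Let $k_n'\le k_n''$ both satisfy (3). Then (6) remains true with $|\hat G_n-G_n^*|$ replaced by its maximum over $k_n'\le k\le k_n''$. Indeed, the exponential of the maximum is at most a sum of $n$ terms, and (6) applies to the sequence of $k$'s with the largest expectation. Consequently, Corollary 2.1 and Theorem 2.2 hold for every data-dependent choice of $k$ in this range.

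## 3. FIXED $k$ AND EXAMPLES

We first show that the divergence of $k_n$ is necessary for (15).

**Theorem 3.1.** *Let $f\in\mathcal E$ be non-uniform, and let $k\ge1$ be fixed. For every $0<\varepsilon<\varepsilon_0$,*

$$\liminf_{n\to\infty}\frac1n\log\mathbf P\{\pm(\hat G_n-H(f))\ge\varepsilon\}>-I_\pm(\varepsilon).$$

If $k_n$ does not tend to infinity, it is constant along a subsequence, and so (15) fails.

*Proof.* We treat the upper tail. Let $h=H(f)+\varepsilon=H(f_\theta)$, where $0<\theta<\theta_0$. We sample from $f_s$, with $s\in[\theta/2,\theta]$ to be chosen, and then slightly bias the shapes of small isolated clusters. Write $\mathbf P_s$ for the law of the sample from $f_s$. By Section A.4, $\hat G_n\to H(f_s)$ in $\mathbf P_s$-probability. In this proof, $C_1$ denotes constants depending only on $k$ and $p$.

*Step 1: isolated clusters.* Let $0<\sigma<1/(10\sqrt p)$. Choose $c>0$ such that $F=\{c\le f\le ce^\sigma\}$ has positive volume. Divide $\mathbb R^p$ into cubes $Q$ of side $\ell=n^{-1/p}$, and let $Q'$ be the concentric cube of side $\sigma\ell$. Call $Q$ *regular* if

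$$|Q'\cap F|\ge|Q'|/2,\qquad\int_Q(1+f^{1+b})\le\frac{2+(ce^\sigma)^{1+b}}{n}.$$

By the Lebesgue differentiation theorem, almost every point of $F$ lies in a regular cube for all large $n$. So the number of regular cubes is at least a positive multiple of $n$.

Call a regular cube *active* if it contains exactly $k+1$ sample points, all in $Q'\cap F$. Uniformly in $s$, the density $f_s$ is bounded below on $F$ and bounded above by a multiple of $1+f^{1+b}$. Each regular cube is therefore active with probability bounded away from zero. Moving one sample point changes the number of active cubes by at most 2, so this number has variance $O(n)$ by the Efron–Stein inequality [19]. Hence there is $\kappa_0>0$, independent of $s$, such that at least $\kappa_0n$ cubes are active with probability tending to 1. We work on this event.

For $0<\kappa\le\kappa_0$, select the first $m=\lfloor\kappa n\rfloor$ active cubes in a fixed ordering. Let $\mathcal F$ record this event, the selected cubes, the indices of the points in each of them, and the positions of all other points. Given $\mathcal F$, the selected points are independent. Each has density proportional to $f_s\mathbf 1_{Q'\cap F}$, which is at most $3/|Q'|$.

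*Step 2: effect on the estimator.* The $k$ nearest neighbors of a selected point are the other points in its cube. For a selected cube $Q$, put

$$\xi_Q=p\sum_{X_i\in Q}\log\frac{R_i}{\sigma\ell}.$$

For points uniformly distributed on $Q'$, the law of $\xi_Q$ depends only on $k$ and $p$. It has a finite second moment, and it has no atoms because $\xi_Q$ is strictly increasing under dilations. The actual conditional joint density is at most $3^{k+1}$ times the uniform one. Hence, with $m_Q$ a conditional median,

$$\mathbf E_s(\xi_Q^2\mid\mathcal F)\le C_1,\qquad\mathbf E_s(|\xi_Q-m_Q|\mid\mathcal F)\ge d_0,$$

where $d_0>0$ depends only on $k$ and $p$.

For an unselected point $X_j$, let $R_j^0$ be its $k$th neighbor distance after all selected points are moved to the centers of their cubes. It is $\mathcal F$-measurable, and $|R_j-R_j^0|\le\sqrt p\,\sigma\ell/2$. If $R_j\ne R_j^0$, then $B_j$ contains a selected point or one of these centers, and so $R_j\ge(1-\sigma)\ell/2$. By Lemma 2.1(i), this happens for at most $C_1m$ indices. Thus

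$$\Big|n\hat G_n-Z-\sum_Q\xi_Q\Big|\le C_1\sigma m \tag{17}$$

for some $\mathcal F$-measurable $Z$. Likewise, $\sum_i\log(f_s/f)(X_i)$ is within $C_1\sigma m$ of an $\mathcal F$-measurable variable, because $\log(f_s/f)$ varies by at most $\sigma$ on $F$.

*Step 3: change of measure.* For $0<\eta<1$, put $\zeta_Q=\operatorname{sign}(\xi_Q-m_Q)$ and

$$d\tilde{\mathbf P}=\prod_Q(1+\eta\zeta_Q)\,d\mathbf P_s,$$

with the product taken to be 1 if too few cubes are active. This probability measure agrees with $\mathbf P_s$ on $\mathcal F$ and preserves the conditional independence of the cubes. It increases the conditional mean of each $\xi_Q$ by at least $\eta d_0$, and it gives $\zeta_Q$ conditional mean $\eta$.

Under either measure, $\sum_Q\xi_Q$ and $\sum_Q\zeta_Q$ differ from their conditional means by $o_P(n)$, by Chebyshev's inequality. Under $\mathbf P_s$, we have $\hat G_n\to H(f_s)$ and $n^{-1}\sum_i\log(f_s/f)(X_i)\to\mathrm{KL}(f_s,f)$ in probability. These limits control the $\mathcal F$-measurable terms of Step 2, whose laws do not change. Using also $\log(1+\eta\zeta_Q)\le\eta\zeta_Q$, we obtain under $\tilde{\mathbf P}$

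$$\hat G_n\ge H(f_s)+\kappa(\eta d_0-C_1\sigma)-o_P(1),$$

$$\frac1n\log\frac{d\tilde{\mathbf P}}{d\mathbf P}\le\mathrm{KL}(f_s,f)+\kappa(\eta^2+C_1\sigma)+o_P(1).$$

Take $\sigma=\eta^2$, with $\eta$ so small that $C_1\eta<d_0/2$ and $(1+C_1)\eta<\theta d_0/4$. Put $u=\kappa\eta d_0/2$. Choose $\kappa$ so small that $H(f_s)=h-u$ for some $s\in(\theta/2,\theta)$. Then $\tilde{\mathbf P}\{\hat G_n\ge h\}\to1$, and Lemma 2.1(iii) gives

$$\liminf n^{-1}\log\mathbf P\{\hat G_n\ge h\}>-\mathrm{KL}(f_s,f)-\theta u/2.$$

By (16), with parameter $s$ and $g=f_\theta$,

$$\mathrm{KL}(f_\theta,f)\ge\mathrm{KL}(f_s,f)+su.$$

Since $s>\theta/2$, the assertion follows.

For the lower tail, $\theta<0$. Replace $\zeta_Q$ by $-\zeta_Q$, use $|\theta|$ in the choice of $\eta$, and choose $s\in(\theta,\theta/2)$ with $H(f_s)=H(f_\theta)+u$. □

**Example 1.** If $f$ is a nondegenerate normal density with covariance $\Sigma$, then $f_\theta$ is normal with the same mean and covariance $(1+\theta)\Sigma$. For $0<\varepsilon<\varepsilon_0$, Theorem 2.2 gives

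$$I_\pm(\varepsilon)=\frac p2\Big(e^{\pm2\varepsilon/p}-1\mp\frac{2\varepsilon}{p}\Big).$$

By Cramér's theorem for $\chi^2$ variables, these are also the exponents of the maximum likelihood estimator of entropy in the normal model where only a scalar multiple of $\Sigma$ is unknown.

**Example 2.** Let $p=1$, let $f\in\mathcal E$ be supported on $[0,1]$ with $f\ge c>0$ there, and assume (3). Every density on $[0,1]$ has entropy at most 0. So $I_+(\varepsilon)=\infty$ whenever $H(f)+\varepsilon>0$.

Put $m=\lceil n/k\rceil$, and take $m$ intervals of length $1/(4m)$ centered at the points $(j-1/2)/m$. Consider the event that all observations lie in these intervals, with counts differing by at most one. A balanced count vector is the most likely one under equal probabilities, so this event has probability at least

$$(c/4)^n\binom{n+m-1}{n}^{-1}=(c/4)^ne^{-o(n)}.$$

On this event each interval contains at most $k$ points. Therefore $R_i\ge3/(4m)$ for all $i$, and $\hat G_n\ge\log(3/2)-o(1)$.

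Thus (15) fails when $0<H(f)+\varepsilon<\log(3/2)$. For uniform $f$, this includes all small $\varepsilon$. Taking $f$ uniform and $M=1$ also shows that, for $p=1$, inequality (6) is false with any constant larger than $\log4/\log(3/2)$ in place of $a_1$.

## APPENDIX

Sections A.1–A.3 use the notation of the proof of Theorem 2.1, with $n$ sufficiently large.

### A.1. Proof of (9)

Let $r(x)$ be the smallest $r$ with $\int_{B(x,r)}g_n=t$. If $x$ lies in the cell of $X_i$, then

$$|r(x)-R_i|\le2d.$$

Indeed, $B(x,R_i+2d)$ contains the cells of the $k+1$ sample points in $B_i$. Conversely, the cells meeting $B(x,r(x))$ contain at least $k+1$ sample points, all in $B(X_i,r(x)+2d)$.

Put $v(x)=q(x)V(r(x))/t$ and $\bar w(x)=w(v(x))$. The function $r\mapsto w(q_QV(r)/t)$ has Lipschitz constant $O(t^{-1/p})$, while $d=o(t^{1/p})$. Therefore

$$\frac1n\sum_iw_i^j=\int g_n\bar w^j+o(1),\qquad j=1,2. \tag{18}$$

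Fix a cube $Q$, and let $\nu$ be $q_Q$ times Lebesgue measure. Put

$$\rho=g_n/q_Q,\qquad\chi=\rho-1,\qquad\varphi=(\sqrt\rho-1)^2,\qquad\Delta_Q=\int_Q\varphi\,d\nu.$$

We use the elementary inequalities

$$\min(\chi^2,|\chi|)\le6\varphi,\qquad|\chi|\le1+2\varphi. \tag{19}$$

Let $u(x,y)=q_QV(\|x-y\|)/t$ and $B_s(x)=\{y:u(x,y)\le s\}$. With either argument fixed, $u$ maps $\nu/t$ to Lebesgue measure on $(0,\infty)$. Define

$$Q^\circ=\{x:B_{3/2}(x)\subset Q\},\qquad\Phi(x)=\frac1t\int_{B_{3/2}(x)}\varphi\,d\nu.$$

By Fubini's theorem, $\int_{Q^\circ}\Phi\,d\nu\le\frac32\Delta_Q$.

Fix $x\in Q^\circ$, and put $s=1+\bar w(x)$ and $m=t^{-1}\int_{B_s(x)}\rho\,d\nu$. The triangle inequality in $L_2(B_s(x),\nu/t)$ gives

$$(\sqrt m-\sqrt s)^2\le\Phi(x).$$

The number $s$ lies between 1 and $v(x)$, and $B_{v(x)}(x)$ has $g_n$-mass $t$. So 1 lies between $s$ and $m$. Moreover, either $m=1$ or $|s-1|=1/2$. Using $(1+\sqrt s)^2\le5$ and $(m-1)(1-s)\le(\sqrt m-\sqrt s)^2$, we obtain

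$$\bar w(x)^2\le5\Phi(x),\qquad|m-1|\le2\Phi(x). \tag{20}$$

Next, by the definition of $m$,

$$\bar w(x)=(m-1)-\frac1t\int_{B_s(x)}\chi\,d\nu.$$

We replace the ball $B_s(x)$ by the ball $B_1(x)$, whose radius does not depend on the sample. On the annulus between them, use

$$|\chi(y)|\le|u(x,y)-1|+\big(|\chi(y)|-|u(x,y)-1|\big)_+.$$

The first term integrates to $\bar w(x)^2/2$ against $\nu/t$. Together with (20), this gives

$$\Big|\bar w(x)+\frac1t\int_{B_1(x)}\chi\,d\nu\Big|\le5\Phi(x)+\Theta(x), \tag{21}$$

where

$$\Theta(x)=\frac1t\int_{\{y:\,|u(x,y)-1|\le1/2\}}\big(|\chi(y)|-|u(x,y)-1|\big)_+\,d\nu(y).$$

Integrating first in $x$ and using (19),

$$\int_{Q^\circ}\Theta\,d\nu\le\int_Q\int_{-1/2}^{1/2}(|\chi(y)|-|z|)_+\,dz\,d\nu(y)\le\int_Q\min(\chi^2,|\chi|)\,d\nu\le6\Delta_Q.$$

Let $\Gamma_Q=\{y\in Q:B_1(y)\not\subset Q^\circ\}$. This nonrandom boundary layer contains $Q\setminus Q^\circ$, and $\nu(\Gamma_Q)\to0$ because $t\to0$. By Fubini's theorem,

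$$\int_{Q^\circ}\frac1t\int_{B_1(x)}\chi\,d\nu\,d\nu(x)=\int_Q\chi(y)\,\frac{\nu(Q^\circ\cap B_1(y))}{t}\,d\nu(y).$$

The last fraction lies in $[0,1]$ and equals 1 on $Q\setminus\Gamma_Q$. Hence (19)–(21) imply

$$\int_{Q^\circ}\bar w^2\,d\nu+\Big|\int_{Q^\circ}\bar w\,d\nu+\int_Q\chi\,d\nu\Big|\le C\Delta_Q+o(1).$$

By (19), we also have $|\chi\bar w|\le\bar w^2+6\varphi$ and $\int_{\Gamma_Q}\rho\,d\nu\le2\nu(\Gamma_Q)+2\Delta_Q$. Since $g_n\,dx=(1+\chi)\,d\nu$ and $|\bar w|\le1/2$, it follows that

$$\int_Qg_n\bar w^2+\Big|\int_Qg_n\bar w+\int_Q(g_n-q)\Big|\le C\Delta_Q+o(1).$$

Now sum over $Q$. The linear terms cancel up to the mass outside $\Omega$:

$$\sum_Q\int_Q(g_n-q)=-\int_{\Omega^c}g_n,\qquad\sum_Q\Delta_Q+\int_{\Omega^c}g_n=\Delta.$$

Together with (18), this proves (9). □

The proof used only $t\to0$ and $\ell^p/t\to0$. So (9) also holds, with the same $\Delta$, when $k$ is replaced by $\lceil k/2\rceil-1$ in the definitions of $t$, $R_i$, $v_i$, and $w_i$.

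### A.2. Proof of (10)

First consider the indices with $X_i\in D$, $R_i\le r_0$, and $v_i>A$. For these, $R_i/2\ge d$, because $\ell^p=o(t)$. Every cell meeting $B_i'=B(X_i,R_i/2)$ then lies in $B_i$, so $\int_{B_i'}g_n\le t$. On the other hand, $\int_{B_i'}q=2^{-p}v_it\ge4t$. Hence

$$\int_{B_i'}(\sqrt{g_n}-\sqrt q)^2\ge\big(\sqrt{2^{-p}v_it}-\sqrt t\big)^2\ge\frac{v_it}{A}.$$

By Lemma 2.1(i), these indices contribute at most $\sum v_i/A\le\gamma_pn\Delta$ to $U$.

Let $J$ be the set of indices with $X_i\notin D$ or $R_i>r_0$. The rest of $U$ is at most $\sum_{i\in J}T_i^+$, since $q\le2f$ on $D$. Cover $\Omega$ by finitely many sets of diameter at most $r_0$. Any such set that contains a point with $R_i>r_0$ contains at most $k$ sample points. Thus $|J|\le N+o(n)$.

Let $\omega$ be the probability measure with density proportional to $(1+\|x\|)^{-p-1}$. Then

$$V(R_i)\le C\,\omega(B_i)(1+\|X_i\|+R_i)^{p+1}.$$

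Let $\varrho$ be the $(k+1)$th smallest of the norms $\|X_j\|$. We have $R_i\le\|X_i\|+\varrho$. At least $n-k\ge n/2$ of the norms are at least $\varrho$, so $\log(1+\varrho)\le M+2S_M/n$. Consequently,

$$T_i^+\le\log^+\frac{\omega(B_i)}t+C\Big(1+M+(W(X_i)-M)_++\frac{S_M}n\Big). \tag{22}$$

By Lemma 2.1(i),

$$\sum_i\omega(B_i)/t\le\gamma_pn. \tag{23}$$

Using $\log^+z\le\log(1/\delta)+\delta z$, we conclude that

$$U\le CS_M+\gamma_pn\Delta+\gamma_p\delta n+\big(\log(1/\delta)+C(1+M)\big)N+o(n).$$

All terms after the first are negligible. □

### A.3. Proof of (11)

Define a function that is nonincreasing in $r$ by

$$\Psi(x,r)=\begin{cases}\log^+\dfrac{t}{Aq(x)V(r)},&x\in D,\\[2ex]\log^+\dfrac{t}{\max(1,f(x)^2)V(r)},&x\notin D.\end{cases}$$

Since $\max(1,f^2)/f=e^{|\log f|}$,

$$L\le Z+MN+S_M,\qquad Z=\sum_i\Psi(X_i,R_i).$$

It remains to show that $Z$ is negligible.

Put $k'=\lceil k/2\rceil$, so that $nt\le3k'$. For $\mathcal K\subset\{1,\dots,n\}$, let $r_{\mathcal K}(x)$ be the distance from $x$ to its $k'$th nearest point among $(X_j)_{j\in\mathcal K}$. Set it equal to $\infty$ if $|\mathcal K|<k'$.

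Choose $\mathcal K$ uniformly at random, independently of the sample. With conditional probability at least $1/4$, we have $i\notin\mathcal K$ and at least $k'$ of the $k$ nearest neighbors of $X_i$ have indices in $\mathcal K$. In that case $r_{\mathcal K}(X_i)\le R_i$. Hence

$$Z\le4\,\mathbf E_{\mathcal K}\sum_{i\notin\mathcal K}\Psi(X_i,r_{\mathcal K}(X_i)).$$

Write $\Psi_{\mathcal K}(x)=\Psi(x,r_{\mathcal K}(x))$. Jensen's inequality, followed by conditioning on $(X_j)_{j\in\mathcal K}$, gives for $s>0$

$$\mathbf Ee^{sZ/4}\le\max_{\mathcal K}\mathbf E\Big(\int e^{s\Psi_{\mathcal K}}\,d\mu\Big)^n. \tag{24}$$

Fix $\mathcal K$ and $z\ge1$. We bound $\mu\{e^{\Psi_{\mathcal K}}>z\}$ separately outside and inside $D$.

*Outside $D$.* Put $\hat f(x)=t/V(r_{\mathcal K}(x))$. Each point of $\{\hat f>z\}$ is covered by at least $k'$ of the balls of volume $t/z$ centered at the $X_j$, $j\in\mathcal K$. So this set has volume at most $nt/(k'z)\le3/z$. Where $\hat f>z\max(1,f^2)$, we have $f\le(\hat f/z)^{1/2}$. Therefore

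$$\mu\{\hat f>z\max(1,f^2)\}\le\int_{\{\hat f>z\}}(\hat f/z)^{1/2}\le\frac3z+\int_1^\infty\frac{3\,dy}{zy^2}=\frac6z. \tag{25}$$

Together with (7), this gives

$$\mu\{x\notin D:e^{\Psi_{\mathcal K}(x)}>z\}\le\min(2\delta,6/z)\le4\sqrt{\delta/z}.$$

*Inside $D$.* Define $r_{Q,z}$ by $q_QV(r_{Q,z})=t/(Az)$. For large $n$, we have $r_{Q,1}<r_0$. Let $O_Q$ count the indices $j\in\mathcal K$ for which $X_j\in Q$ and $B(X_j,2r_{Q,1})$ contains at least $k'$ points with indices in $\mathcal K$. Put $O=\sum_QO_Q$.

If $x\in D\cap Q$ and $e^{\Psi_{\mathcal K}(x)}>z$, then $B(x,r_{Q,z})$ contains at least $k'$ points counted by $O_Q$. The same covering argument, with $f\le2q$ on $D$, yields

$$\mu\{x\in D:e^{\Psi_{\mathcal K}(x)}>z\}\le\sum_Q\frac{2q_QO_QV(r_{Q,z})}{k'}\le\frac{O}{nz}.$$

Let $v_j'$ and $w_j'$ be defined with $k'-1$ in place of $k$. Each index counted by $O$ satisfies

$$v_j'\le\frac{2^pnt}{Ak'}\le\frac38,$$

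so $(w_j')^2=1/4$. By the observation at the end of Section A.1, $O\le Cn\Delta+o(n)$, uniformly in $\mathcal K$.

For $0<s\le1/4$, integration of the two tail bounds gives

$$\int e^{s\Psi_{\mathcal K}}\,d\mu\le1+\int_1^\infty sz^{s-1}\Big(\frac O{nz}+4\sqrt{\delta/z}\Big)dz\le1+\frac{2sO}n+4\sqrt\delta.$$

By (24),

$$\mathbf Ee^{sZ/4}\le e^{4n\sqrt\delta+o(n)}\,\mathbf Ee^{Csn\Delta}.$$

Choose $s$, depending only on $p$, with $Cs\le1/2$. Step 2 in the proof of Theorem 2.1 then shows that $Z$ is negligible. □

### A.4. Consistency for fixed $k$

The proof of Theorem 3.1 used the following fact: *if $k$ is fixed and $\mathbf EW(X)<\infty$, then $\hat G_n\to H(f)$ in probability.* For $k=1$ this is contained in [6]. We include a proof for general $k$.

Inequalities (22), (23), and (25) do not require $k\to\infty$. By (23) and symmetry, $\mathbf E\omega(B_1)/t\le\gamma_p$. So (22), with $M=0$, shows that $T_1^+$ is uniformly integrable as $n\to\infty$. Inequality (25), with $\mathcal K=\{2,\dots,n\}$, gives

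$$\mathbf P\{T_1^->W(X_1)+y\}\le6e^{-y},\qquad y\ge0.$$

Thus $T_1$ is uniformly integrable.

By the Lebesgue differentiation theorem and the Poisson limit for binomial counts, $nf(X_1)V(R_1)$ converges in law to a gamma variable with shape $k$. Hence $\mathbf ET_1\to\psi(k)-\log(k+1)$.

Truncate the $T_i$ at a fixed level. By Lemma 2.1(i), replacing one observation changes at most $1+2\gamma_p(k+1)$ of them. The Efron–Stein inequality shows that their average has variance $O(1/n)$. Uniform integrability allows us to remove the truncation, and so

$$\hat G_n-G_n^*=\frac1n\sum_iT_i+\log(k+1)-\psi(k)\to0$$

in $L_1$. The law of large numbers for $G_n^*$ completes the proof. □
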